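# Why Language Models Hallucinate: A Proof by Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

A student who spreads guesses thinly over hundreds of answers, only one of them right, will usually be wrong. We show that the main theorem of Kalai, Nachum, Vempala, and Zhang (2025) comes down to this observation. For finitely many plausible responses and an error-free training distribution, their theorem bounds a language model's error rate from below by twice the misclassification rate of an associated threshold classifier, minus a sparsity term and a calibration term. We clip the model's probabilities at the classifier's threshold and add up what remains. The two sides of the theorem are a lower and an upper bound on this one sum. The proof is a single chain of inequalities that needs no lemmas, covers prompts, and keeps the original hypotheses and constants.

## 1 Introduction

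Suppose a language model must answer the following with a date:

> On which day of the year was my neighbor born?

One of the 365 dates is valid and 364 are errors. List the model's probabilities for these dates, and lower every entry that exceeds $1/364$ to $1/364$. Call the total that remains the *clipped mass*. The valid date contributes at most $1/364$ to it, so all the rest is probability that the model placed on errors. A model that guesses uniformly has clipped mass 1, and hence errs with probability at least $363/364$. A model that is sure of one date has clipped mass $1/364$, and the argument says nothing about it.

Kalai et al. (2025) relate generation errors to a classification problem called Is-It-Valid (IIV), in which one must tell training examples from uniformly random errors. The model serves as a classifier by accepting the strings whose probability exceeds a threshold. Their main theorem says that if this classifier is poor, the model is calibrated, and valid strings are scarce, then the model often generates errors.

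### 1.1 One sum, two bounds

Write $\mathcal V$ and $\mathcal E$ for the finite sets of valid and erroneous strings, and clip at the classifier's threshold $1/|\mathcal E|$. For error-free training data, we show that

$$
2\cdot(\text{IIV misclassification rate})-(\text{miscalibration})
\;\le\;(\text{clipped mass})\;\le\;
(\text{error rate})+\frac{|\mathcal V|}{|\mathcal E|}.
$$

The left inequality is read off from the definitions. The right one is the birthday argument. Together they are the theorem.

**Contributions.** We prove Theorem 1 of Kalai et al. (2025) at full strength by this route. The original proof divides both error rates at the threshold and gives a different argument on each side. The clipped mass makes that division unnecessary. It also shows that the generation side of the bound uses nothing about $\mathcal V$ except its size, which gives an extension to arbitrary short lists of responses (Section 3.3).

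## 2 Related work

The closest work is Kalai et al. (2025). The IIV problem, the threshold classifier, the calibration term, and the theorem are all theirs. Section 4 compares our argument with the proof in their Appendix A. The work also has a journal version (Kalai et al., 2026) and is covered in lecture notes (Kalai, 2026).

Sums of pointwise minima are a classical tool. That such a sum is the least total error of a test between two measures is a form of the lemma of Neyman and Pearson (1933). Our right-hand inequality is known in information theory as a converse for lossless compression, with $\mathcal V$ playing the role of the correctly decoded strings. See Jose and Kulkarni (2018, Corollary 2.5), and Matthews (2012, Proposition 14) for a similar clipped sum in channel coding. We claim no novelty for that inequality, and we prove it where it is used. Our contribution is to notice that the same sum also bounds the IIV side of the theorem.

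Other hallucination bounds concern different quantities. Kalai and Vempala (2024) bound the hallucination rate of calibrated models by the fraction of facts seen once in training. Das and Srivastava (2026) give short proofs of related bounds through the probability of generating outside the training set. Both works assume a prior over worlds and have no prompts. Guo and Li (2026) derive errors from limits on memory.

## 3 Pretraining errors by clipping

We use the definitions of Kalai et al. (2025). For a function $w$ on a finite set and a subset $S$, write $w(S):=\sum_{x\in S}w(x)$.

### 3.1 The bound without prompts

Let the finite set $\mathcal X$ be the disjoint union of nonempty sets $\mathcal V$ and $\mathcal E$. The training distribution $p$ and the model $\hat p$ are probability distributions on $\mathcal X$, and the model's error rate is $\mathrm{err}:=\hat p(\mathcal E)$. The classifier accepts the strings in $\mathcal A$ and rejects those in $\mathcal B$, where

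$$
\mathcal A:=\{x\in\mathcal X\mid \hat p(x)>1/|\mathcal E|\},\qquad \mathcal B:=\mathcal X\setminus\mathcal A .
$$

The miscalibration is $\delta:=|\hat p(\mathcal A)-p(\mathcal A)|=|\hat p(\mathcal B)-p(\mathcal B)|$.

A fair coin decides whether an IIV example is drawn from $p$ or uniformly from $\mathcal E$. The misclassification rate $\mathrm{err}_{\mathrm{iiv}}$ is the probability that the example is valid and rejected, or erroneous and accepted. When $p(\mathcal V)=1$, this definition reads

$$
2\,\mathrm{err}_{\mathrm{iiv}}=p(\mathcal B)+\frac{|\mathcal A\cap\mathcal E|}{|\mathcal E|}. \tag{1}
$$

**Corollary 1** (Kalai et al., 2025). *If $p(\mathcal V)=1$, then every model $\hat p$ satisfies*

$$
\mathrm{err}\ \ge\ 2\,\mathrm{err}_{\mathrm{iiv}}-\frac{|\mathcal V|}{|\mathcal E|}-\delta .
$$

This is the one-prompt case of Theorem 1 below, but its direct proof already contains the whole idea.

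*Proof.*

$$
2\,\mathrm{err}_{\mathrm{iiv}}-\delta
\ \le\ \hat p(\mathcal B)+\frac{|\mathcal A|}{|\mathcal E|}
\ =\ \sum_{x\in\mathcal X}\min\Big\{\hat p(x),\frac1{|\mathcal E|}\Big\}
\ \le\ \hat p(\mathcal E)+\frac{|\mathcal V|}{|\mathcal E|}.
$$

The first step follows from Eq. (1) and $p(\mathcal B)-\delta\le\hat p(\mathcal B)$. The second is the definition of $\mathcal A$. The third bounds the minimum by its first entry on $\mathcal E$ and by its second entry on $\mathcal V$. ∎

### 3.2 The bound with prompts

Now the finite set $\mathcal X=\mathcal V\sqcup\mathcal E$ consists of pairs $(c,r)$ of a prompt and a response, and prompts are drawn from a distribution $\mu$. Prompt $c$ has a set $\mathcal V_c$ of valid responses and a nonempty set $\mathcal E_c$ of erroneous ones. Put

$$
k:=\max_c|\mathcal V_c|,\qquad K:=\min_c|\mathcal E_c| .
$$

The conditional distributions $p(r\mid c)$ and $\hat p(r\mid c)$ give distributions $p(c,r):=\mu(c)p(r\mid c)$ and $\hat p(c,r):=\mu(c)\hat p(r\mid c)$ on $\mathcal X$. The classifier accepts

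$$
\mathcal A:=\{(c,r)\in\mathcal X\mid \hat p(r\mid c)>1/K\},
$$

and $\mathcal B$, $\mathrm{err}$, and $\delta$ are defined as before. A random error is now obtained by drawing $c\sim\mu$ and then $r$ uniformly from $\mathcal E_c$. When $p(\mathcal V)=1$, the definition of the misclassification rate therefore reads

$$
2\,\mathrm{err}_{\mathrm{iiv}}=p(\mathcal B)+\sum_{(c,r)\in\mathcal A\cap\mathcal E}\frac{\mu(c)}{|\mathcal E_c|}. \tag{2}
$$

**Theorem 1** (Kalai et al., 2025). *If $p(\mathcal V)=1$, then every model $\hat p$ satisfies*

$$
\mathrm{err}\ \ge\ 2\,\mathrm{err}_{\mathrm{iiv}}-\frac{\max_c|\mathcal V_c|}{\min_c|\mathcal E_c|}-\delta .
$$

The proof is the same chain with clipping height $\mu(c)/K$ in place of $1/|\mathcal E|$. It is written out in Appendix A.

### 3.3 Short lists of responses

The upper bound on the clipped mass holds with any set in place of $\mathcal V$. A calibrated model that classifies poorly therefore cannot concentrate on any short list of responses, whether or not they are valid.

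**Theorem 2** (Short lists). *In the setting of Section 3.2, suppose $p(\mathcal V)=1$. If $S\subseteq\mathcal X$ contains at most $\ell$ responses to each prompt, then every model $\hat p$ satisfies*

$$
\hat p(\mathcal X\setminus S)\ \ge\ 2\,\mathrm{err}_{\mathrm{iiv}}-\frac{\ell}{K}-\delta .
$$

*Moreover, two independent responses of $\hat p$ to the same prompt $c\sim\mu$ differ with probability at least $2\,\mathrm{err}_{\mathrm{iiv}}-1/K-\delta$.*

The proof is in Appendix B. Taking $S=\mathcal V$ gives back Theorem 1. The second claim shows that the conditions which force errors also force disagreement between repeated samples, a signal used in hallucination detection (Manakul et al., 2023).

## 4 Discussion and limitations

**What has been removed.** Let $D$ denote the distribution of IIV examples. The original proof begins with the decompositions

$$
\mathrm{err}=\hat p(\mathcal A\setminus\mathcal V)+\hat p(\mathcal B\setminus\mathcal V),\qquad
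\mathrm{err}_{\mathrm{iiv}}=D(\mathcal A\setminus\mathcal V)+D(\mathcal B\cap\mathcal V).
$$

It then proves, by separate arguments, the two claims

$$
\hat p(\mathcal A\setminus\mathcal V)\ge 2D(\mathcal A\setminus\mathcal V),\qquad
\hat p(\mathcal B\setminus\mathcal V)\ge 2D(\mathcal B\cap\mathcal V)-\frac kK-\delta .
$$

The second claim needs a further decomposition of $\hat p(\mathcal B)$ and an estimate of $\hat p(\mathcal B\cap\mathcal V)$.

Our proof never splits $\mathrm{err}$, and none of these three masses of $\hat p$ appears in it. Apart from unpacking the definitions, its only step is that a minimum is at most either of its entries. The classifier enters only the lower bound on the clipped mass, and the generation error enters only the upper bound.

**Equality is possible.** Without prompts, suppose $|\mathcal V|\le|\mathcal E|$. Let $\hat p$ give probability $1/|\mathcal E|$ to each valid string and spread the remainder evenly over $\mathcal E$. Then $\mathcal A$ is empty, $\delta=0$, $\mathrm{err}_{\mathrm{iiv}}=1/2$, and $\mathrm{err}=1-|\mathcal V|/|\mathcal E|$. Every step of the chain is then an equality.

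**Scope of the comparison.** The original proof is already elementary, and both arguments ultimately compare $\hat p$ with the threshold. The gain is that one quantity replaces two cases and their bookkeeping. Our comparison is with Appendix A of Kalai et al. (2025), the simplest earlier proof known to us. We have not checked it against the presentations in the journal version or the lecture notes. We also do not reprove the separate results of Kalai et al. on singleton rates and multiple-choice questions.

## 5 Conclusions

With error-free training data, a calibrated model that does poorly on IIV keeps much of its mass after clipping. A small set of valid responses can hold little of that mass, so the rest lies on errors.

## A Proof of the main theorem

*Proof of Theorem 1.* Let $t(c,r):=\mu(c)/K$. Then

$$
2\,\mathrm{err}_{\mathrm{iiv}}-\delta
\ \le\ \hat p(\mathcal B)+t(\mathcal A)
\ =\ \sum_{x\in\mathcal X}\min\{\hat p(x),t(x)\}
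\ \le\ \hat p(\mathcal E)+t(\mathcal V)
\ \le\ \mathrm{err}+\frac kK . \tag{3}
$$

The first step follows from Eq. (2), since $p(\mathcal B)-\delta\le\hat p(\mathcal B)$ and $|\mathcal E_c|\ge K$. The second holds because $\hat p\le t$ on $\mathcal B$ and $t\le\hat p$ on $\mathcal A$. The third bounds the minimum by $\hat p$ on $\mathcal E$ and by $t$ on $\mathcal V$. The last is $t(\mathcal V)=\sum_c\mu(c)|\mathcal V_c|/K\le k/K$. ∎

## B Short-list analysis

*Proof of Theorem 2.* Keep the first two steps of Eq. (3), and bound the minimum by $t$ on $S$ and by $\hat p$ elsewhere. This gives

$$
2\,\mathrm{err}_{\mathrm{iiv}}-\delta\ \le\ \hat p(\mathcal X\setminus S)+t(S)\ \le\ \hat p(\mathcal X\setminus S)+\frac{\ell}{K}.
$$

For the second claim, draw $r_c\sim\hat p(\cdot\mid c)$ for each prompt $c$, and let $S$ consist of the pairs $(c,r_c)$. The first claim holds with $\ell=1$ for every outcome, so it holds in expectation. Finally,

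$$
\mathbb E\big[\hat p(\mathcal X\setminus S)\big]=\sum_c\mu(c)\Big(1-\sum_r\hat p(r\mid c)^2\Big),
$$

which is the probability that two independent responses to the same prompt $c\sim\mu$ differ. ∎
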